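\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\TM}{TM}

\begin{document}

\title{Committee and sample size bounds for robust optimization with
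law invariant multi-attribute quasi-concave choice functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A group with conflicting preferences may base its decision on its least
satisfied member. We determine how many members such a decision depends on.
In our setting the decision problem is convex and compact, outcomes lie in
$[0,1]^n$ for a fixed number $n$ of attributes, and each member has an upper
semi-continuous, monotone, quasi-concave choice function that is law invariant
under a common probability. We prove that if every $C_n\eps^{-(n+1)/2}$ members
can agree on a decision, then some decision is acceptable to all members once a
sure amount $\eps$ is added to each attribute. This order is exact. We then
give a rule that works from a random sample of members: it averages the maximin
decisions of random subsets of the sample. A sample of size
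$\eps^{-(n+1)/2}/\delta$, up to factors depending on $n$ and logarithmic in
$1/\eps$, secures the maximin value of the whole population, after the same
addition, for all but an expected fraction $\delta$ of its members. No rule
improves on this by more than those factors. The bounds do not depend on the
size of the group, the number of decision variables or the number of scenarios.
Without law invariance, no such bounds exist.
\end{abstract}

\section{Introduction}

Many decisions under risk are made on behalf of a group. A public budget, for
instance, affects several attributes at once, and the stakeholders disagree
both about how to trade these attributes and about how much rare disasters
matter \cite{HHM}. Preference robust optimization (PRO) collects their
preferences in an ambiguity set and optimizes against the least favorable one.
The group may be very large. It is then important to know whether a few members
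can stand in for all of them, and how many must be consulted before a decision
is made.

Armbruster and Delage \cite{AD} develop PRO for expected utility, and Delage and
Li \cite{DL} develop it for convex risk measures. Haskell, Huang and Xu
\cite{HHX} extend the model to monotone quasi-concave choice functions of
multi-attribute prospects. Group decision making is one of their main
motivations. Their formulation needs a finite sample space, and they leave
general probability spaces to future work. Wu, Haskell, Huang and Xu \cite{WHHX}
give efficient algorithms on finite sample spaces and incorporate law
invariance. Recent work on elicitation \cite{ZGSX,WLX} designs questions for a
single decision maker.

The general tools for our question depend on a dimension. With $m$ decision
variables, Helly's theorem reduces a group to $m+1$ members, and the scenario
approach of Calafiore and Campi \cite{CC} uses about $m/\delta$ sampled members.
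One can replace $m$ by the dimension of the subspace on which the constraints
depend \cite{SFM}, here at most $n$ times the number of scenarios. Both numbers
may be huge. Adiprasito, B\'ar\'any, Mustafa and Terpai \cite{ABMT} prove a
Helly theorem without dimension in Euclidean space. For prospects, it gives a
correction that is small in mean square. This is enough for choice functions
that are Lipschitz in mean square. But such a correction can be large on a rare
event, so it gives no uniform guarantee to members who use tail risk measures.
The natural correction is a sure amount added to each attribute, as in the level
set representation of \cite{BDS,HHX}. This amounts to using the supremum norm,
in which there is no Helly theorem without dimension.

We show that law invariance restores such a theorem. Throughout, outcomes lie in
$[0,1]^n$, the decision problem is convex and compact, and the choice functions
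are upper semi-continuous, monotone, quasi-concave and law invariant. Constants
may depend on $n$. Our contributions are the following.

\begin{itemize}
\item \textbf{The exact order of the committee size.} If every
$C_n\eps^{-(n+1)/2}$ members can agree, then all members can agree after a sure
addition of $\eps$ (Theorem \ref{thm:committee}). For choice functions that are
$L$-Lipschitz in the supremum norm, $k$ suitably chosen members determine the
maximin value up to $C_nLk^{-2/(n+1)}$ (Corollary \ref{cor:value}). These orders
are exact, already for conditional value-at-risk (CVaR) requirements on weighted
sums of the attributes (Theorem \ref{thm:lower}).

\item \textbf{A nearly optimal rule for sampled members.} We average the maximin
decisions of subsets of a random sample. Up to logarithmic factors in $1/\eps$,
a sample of size $\eps^{-(n+1)/2}/\delta$ is sufficient (Theorem
\ref{thm:sample}) and necessary (Theorem \ref{thm:lower}) to satisfy all but an
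expected fraction $\delta$ of the population after a sure addition of $\eps$.
For fixed $n$, the number of maximin problems solved is polynomial in $1/\eps$
and $\log(1/\delta)$. An arbitrary optimal decision of the full sample can fail
for half of the population at any sample size (Example \ref{exa:single}).
\end{itemize}

The proofs use several known ideas. The spherical caps go back to Dudley
\cite{Dudley} and to Bronshtein and Ivanov \cite{BI}. The leave-one-out argument
in Lemma \ref{lem:volume} is in the spirit of Haussler's packing lemma
\cite{Haussler}. Random linear objectives are used in discrepancy theory by
Eldan and Singh \cite{ElS}. Averaging over subsamples is Breiman's bagging
\cite{Breiman}, whose stability for bounded real outputs is proved by Soloff,
Barber and Willett \cite{SBW}.

Section \ref{sec:prelim} collects definitions, and Section \ref{sec:model} sets
up the group model. Sections \ref{sec:committee} and \ref{sec:sample} prove the
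upper bounds for committees and for samples. Section \ref{sec:lower} proves the
lower bounds, and Section \ref{sec:conclusion} lists the remaining gaps.

\section{Preliminaries}\label{sec:prelim}

Let $(\Omega,\mathcal{B},P)$ be an atomless probability space. A
\emph{prospect} is a bounded measurable map $X:\Omega\to\R^n$, and larger values
are better. The space $\cL$ of prospects carries the essential supremum norm of
$\max_j|X_j|$. Let $\cU$ be the set of prospects with values in $[0,1]^n$.
Inequalities are component-wise and almost sure, and $X\sim X'$ means equality
in law. A \emph{partition} is a finite measurable partition.

We write $\one=(1,\dots,1)$, $[k]=\{1,\dots,k\}$ and
\[
\beta\triangleq\frac{2}{n+1}\le 1 .
\]
The $\ell_1$ and Euclidean norms are $|\cdot|_1$ and $|\cdot|_2$. Positive
constants $c_n,C_n$ depend only on $n$ and may change from line to line.

\begin{defn}[Properties of the choice function]
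The class $\cR_{law}$ consists of all $\rho:\cL\to\R$ with the following
properties.

(i) (Upper semi-continuity) Every set $\{\rho\ge t\}$ is closed.

(ii) (Monotonicity) If $X\le X'$ then $\rho(X)\le\rho(X')$.

(iii) (Quasi-concavity) Every set $\{\rho\ge t\}$ is convex.

(iv) (Law invariance) If $X\sim X'$ then $\rho(X)=\rho(X')$.
\end{defn}

Properties (i)--(iii) are those of \cite{HHX}. Property (iv) says that the
members share the probability $P$ and rank lotteries. We take $P$ atomless so
that all bounded lotteries are ranked. The decision problem itself may involve
only finitely many scenarios.

\begin{example}\label{exa:basic}
(i) For an increasing concave $u:\R^n\to\R$, the expected utility $\E u(X)$ is
in $\cR_{law}$.

(ii) The lower tail mean of a bounded random variable $\xi$ at level
$\alpha\in(0,1]$ is
\[
\TM_\alpha(\xi)\triangleq\min\{\E[\xi\mid E]:P(E)=\alpha\}
=-\mathrm{CVaR}_{1-\alpha}(-\xi).
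\]
For $w\ge0$, the function $\TM_\alpha(\langle w,X\rangle)$ is in $\cR_{law}$.
These are the criteria of \cite{NR}.

(iii) A real-valued infimum of functions in $\cR_{law}$ is in $\cR_{law}$. So a
member may be represented by the worst-case law invariant choice function that
fits her own pairwise comparisons.
\end{example}

\begin{defn}[Acceptance sets, prices and tests]
An \emph{acceptance set} is a set $\cA=\{\rho\ge t\}$ with $\rho\in\cR_{law}$. A
\emph{price} is a random vector $g\ge0$ with finitely many values and
$\E|g|_1=1$. A \emph{test} of $\cA$ is a pair $(g,a)$, with $g$ a price and
$a\in\R$, such that $\E\langle g,X\rangle\ge a$ for all $X\in\cA$.
\end{defn}

For a price $g$ and a prospect $X$, let
\begin{equation}\label{eq:kappa}
\kappa_g(X)\triangleq\min\{\E\langle g',X'\rangle: g'\sim g,\ X'\sim X\},
\end{equation}
where the minimum is over all couplings. It depends only on the two laws, so we
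also use it for random vectors on other spaces. For $X\in\cU$ we have
$0\le\kappa_g(X)\le\E\langle g,X\rangle\le1$.

The next facts are standard in the theory of law invariant risk measures
\cite{JST,Ruschendorf,ES}. A proof is in the Appendix.

\begin{prop}\label{prop:basic}
Let $\cA$ be a nonempty acceptance set and $\cG$ a partition.
\begin{itemize}
\item[(i)] If $X\in\cA$ then $\E[X\mid\cG]\in\cA$.
\item[(ii)] If $\eps\ge0$ and $X+\eps\one\notin\cA$, then $\cA$ has a test
$(g,a)$ with $\E\langle g,X\rangle<a-\eps$.
\item[(iii)] The minimum in (\ref{eq:kappa}) is attained with $g'=g$ and
$X'\in\cL$. Hence $\kappa_g(X)\ge a$ for every test $(g,a)$ of $\cA$ and every
$X\in\cA$.
\item[(iv)] The value $\kappa_g(X)$ does not decrease when $X$ is replaced by a
larger prospect or by $\E[X\mid\cG]$, or when $g$ is replaced by $\E[g\mid\cG]$.
\end{itemize}
\end{prop}

\section{Robust preferences model for a group}\label{sec:model}

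A \emph{group} is a nonempty set $\cR\subset\cR_{law}$. For a benchmark
$Y\in\cL$, the robust choice function and the maximin problem of \cite{HHX} are
\begin{equation}\label{eq:PRO}
\psi(X;\cR,Y)\triangleq\inf_{\rho\in\cR}\{\rho(X)-\rho(Y)\},\qquad
v(\cR)\triangleq\max_{z\in\cZ}\psi(G(z);\cR,Y).
\end{equation}

\begin{assumption}\label{assu:convex}
(i) $\cZ\subset\R^m$ is nonempty, convex and compact.

(ii) $G$ maps $\cZ$ into $\cU$. For almost every $\omega$, each component of
$[G(z)](\omega)$ is concave and continuous in $z$.
\end{assumption}

By Proposition \ref{prop:basic}(ii) with $\eps=0$ and dominated convergence,
each set $\{z:G(z)\in\cA\}$ is closed. So the maximum in (\ref{eq:PRO}) is
attained.

Call $\cK\subset\cU$ an \emph{attainable set} if it is nonempty, convex and
closed under almost sure convergence. Under Assumption \ref{assu:convex}, one
such set is
\begin{equation}\label{eq:K}
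\cK=\{X\in\cU: X\le G(z)\text{ for some }z\in\cZ\}.
\end{equation}

\begin{defn}[Committee number]
Let $h_n(\eps)$ be the least $k\ge1$ such that the following holds for every
attainable set $\cK$ and every family of acceptance sets. If any $k$ or fewer of
the sets have a common point in $\cK$, then there is $X\in\cK$ such that
$X+\eps\one$ lies in all of them.
\end{defn}

This notion is ordinal and involves no Lipschitz condition. Without law
invariance, the committee number would be infinite.

\begin{example}\label{exa:nolaw}
Let $n=1$, and let $E_1,\dots,E_{2N}$ be a partition into events of positive
probability. Put $G(z)=z_i$ on $E_i$, where $z\in[0,1]^{2N}$ and
$\sum_iz_i\le N$. Member $i$ accepts $X$ if $\E[X\mid E_i]\ge1$. Any $N$ members
can agree. But every decision has some $z_i\le1/2$, so no addition $\eps<1/2$
satisfies all members. Here $N$ is arbitrary.
\end{example}

\section{Committee representation}\label{sec:committee}

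If a group cannot agree, then a weighted average of its members' tests certifies
this. We show that the price in this certificate can be replaced by its
conditional expectation on a small partition. Carath\'eodory's theorem then
selects a committee.

\subsection{Concave functions and partitions}

Let $\Phi$ be the set of concave functions $\varphi:\R^n\to\R$ such that
\begin{equation}\label{eq:Phi}
\varphi(0)=0,\qquad \varphi(y')-\varphi(y)\le|(y'-y)_+|_1\quad\forall y,y'\in\R^n.
\end{equation}
The second condition says that all supergradients lie in $[0,1]^n$. The set
$\Phi$ is convex, and it is compact for pointwise convergence.

Fix $y_1,\dots,y_k\in\R^n_+\setminus\{0\}$. For nonempty $J\subset[k]$, define
the compact convex set
\[
F_J\triangleq\big\{\big(\varphi(y_i)/|y_i|_1\big)_{i\in J}:\varphi\in\Phi\big\}
\subset[0,1]^J .
\]
For $f\in F_J$ and $i\in J$, let
$r_{J,i}(f)\triangleq\max\{r\ge0:f-re_i\in F_J\}$, where $e_i$ is the $i$th
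coordinate vector. The next bounds do not depend on the sizes of the $y_i$. This
matters because the prices of tail risk measures can be arbitrarily large.

\begin{lem}\label{lem:volume}
The following assertions hold.
\begin{itemize}
\item[(i)] $|J|^{-1}\sum_{i\in J}r_{J,i}(f)\le C_n|J|^{-\beta}$ for all
$f\in F_J$.
\item[(ii)] $\vol(F_J)\le(C_n|J|^{-\beta})^{|J|}$.
\end{itemize}
\end{lem}

\begin{proof}
Part (i). Write $r_i=r_{J,i}(f)\le1$, and let $\varphi_i\in\Phi$ produce the
vector $f-r_ie_i$. Let $\ell_i(y)=\langle p_i,y\rangle+t_i$ majorize $\varphi_i$
and agree with it at $y_i$. Then $p_i\in[0,1]^n$, and for $j\ne i$,
\[
\ell_j(y_i)\ge\varphi_j(y_i)=f_i|y_i|_1=\ell_i(y_i)+r_i|y_i|_1 .
\]
Order $J$ so that the intercepts $t_i$ are nondecreasing, and put
$\theta_i=y_i/|y_i|_2$. If $j$ precedes $i$, the display gives
$\langle\theta_i,p_j-p_i\rangle\ge r_i$. So the cap
\[
D_i=\{x:|x-p_i|_2\le1,\ \langle\theta_i,x-p_i\rangle<r_i-1\}
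\]
does not meet the unit ball around $p_j$. The caps are therefore pairwise
disjoint subsets of $[-1,2]^n$. Up to a null set, $D_i$ contains a cone of
height $r_i$ and base radius $\sqrt{r_i}$. Hence
$\vol(D_i)\ge c_nr_i^{1/\beta}$, and $\sum_ir_i^{1/\beta}\le C_n$. The claim
follows from Jensen's inequality.

Part (ii). We may assume $\vol(F_J)>0$. Let $f$ be uniformly distributed on
$F_J$, and let $\mathsf{h}$ denote differential entropy. For any ordering
$i_1,\dots,i_{|J|}$ of $J$, the chain rule gives
\[
\log\vol(F_J)=\sum_{j=1}^{|J|}\mathsf{h}(f_{i_j}\mid f_{i_1},\dots,f_{i_{j-1}}).
\]
Let $I=\{i_1,\dots,i_j\}$ and $R_j=r_{I,i_j}(f_I)$. The difference $f_{i_j}-R_j$
is a function of $f_{i_1},\dots,f_{i_{j-1}}$. Among nonnegative variables with a
given mean, the exponential has the largest entropy. So the $j$th term is at
most $\mathsf{h}(R_j)\le1+\log\E R_j$.

Now average over a uniformly random ordering. Given $I$, the index $i_j$ is
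uniform in $I$. By part (i) and concavity of the logarithm, the average of the
$j$th term is at most $\log(C_nj^{-\beta})$. Thus
$\vol(F_J)\le C_n^{|J|}(|J|!)^{-\beta}$, and we finish with $j!\ge(j/e)^j$.
\end{proof}

The volume bound lets us replace the law of a price by a measure with few atoms.

\begin{lem}\label{lem:cubature}
For every price $g$ and integer $N\ge1$, there is a nonnegative measure
$\hat\nu$ on $\R^n_+$, supported on at most $N$ points, such that
\[
\Big|\E\varphi(g)-\int\varphi\,d\hat\nu\Big|\le C_nN^{-\beta}
\qquad\forall\varphi\in\Phi .
\]
\end{lem}

\begin{proof}
An atom at the origin contributes nothing. Encode a measure
$\sum_{i\le k}\nu_i\delta_{y_i}$ on $\R^n_+\setminus\{0\}$ by the vector $u$ with
$u_i=\nu_i|y_i|_1$. The integral of $\varphi$ is then $\langle f,u\rangle$,
where $f\in F\triangleq F_{[k]}$ is the vector produced by $\varphi$. The law of
$g$ has $|u|_1=1$. Put $\|x\|_F=\max_{f\in F-F}\langle f,x\rangle$. Since
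$0\in F$, we have $|\langle f,x\rangle|\le\|x\|_F$ for all $f\in F$.

\textit{One halving step.} Let $A$ be the constant in Lemma
\ref{lem:volume}(ii). Let $0<\eta\le1$ and $s=64Ak^{-\beta}/\eta$. Draw $\gamma$
uniformly from $[1,1+\eta]^k$, and let $\hat u$ solve the coercive convex
problem
\[
\min_{x\ge0}\ s\langle\gamma,x\rangle+\|x-u\|_F .
\]
Comparison with $x=u$ gives
\begin{equation}\label{eq:step}
|\hat u|_1\le(1+\eta)|u|_1,\qquad \|\hat u-u\|_F\le2s|u|_1 .
\end{equation}
By the optimality conditions, there is $f\in F-F$ with $s\gamma_i+f_i=0$
whenever $\hat u_i>0$. Put $j=\lceil k/2\rceil$. If $\hat u$ has at least $j$
positive entries, then $s\gamma_J\in F_J-F_J$ for some $J$ of size $j$.

The Rogers--Shephard inequality \cite{RS} states that
$\vol(K-K)\le\binom{2j}{j}\vol(K)\le4^j\vol(K)$ for compact convex
$K\subset\R^j$. There are at most $4^j$ sets $J$, and
$j^{-\beta}\le2k^{-\beta}$. So the probability of at least $j$ positive entries
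is at most
\[
4^j\Big(\frac{4Aj^{-\beta}}{s\eta}\Big)^j\le2^{-j}<1 .
\]
Hence some $\hat u\ge0$ satisfies (\ref{eq:step}) and has fewer than $k/2$
positive entries.

\textit{Iteration.} While the current number $k$ of atoms exceeds $N$, apply the
step with $\eta=(N/k)^{\beta/2}$. Then $s=64AN^{-\beta}\eta$. Each step at least
halves $k$, so the values of $\eta$ sum to at most $S=(1-2^{-\beta/2})^{-1}$. By
(\ref{eq:step}), $|u|_1\le e^S$ throughout, and the total error is at most
$128ASe^SN^{-\beta}$.
\end{proof}

The measure $\hat\nu$ need not have total mass one. A duality argument of
Strassen's type \cite{Strassen} still turns it into a partition.

\begin{prop}\label{prop:partition}
For every price $g$ and integer $N\ge1$, there is a partition $\cG$ with at most
$N+1$ cells such that $\hat g=\E[g\mid\cG]$ satisfies
\[
\kappa_{\hat g}(X)\le\kappa_g(X)+C_nN^{-\beta}\qquad\forall X\in\cU .
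\]
\end{prop}

\begin{proof}
Let $g$ take the values $x_i$ with probabilities $\nu_i$. Let
$\hat\nu=\sum_{j=1}^N\hat\nu_j\delta_{y_j}$ come from Lemma \ref{lem:cubature},
and let $\eta=C_nN^{-\beta}$ be its error bound. With the convention
$\hat\nu_0y_0=0$, consider
\[
\min_{\pi\ge0}\ \sum_{j=0}^N\Big|\Big(\sum_i\pi_{ij}x_i-\hat\nu_jy_j\Big)_+\Big|_1
\quad\text{s.t.}\quad\sum_{j=0}^N\pi_{ij}=\nu_i\ \ \forall i,\qquad
\sum_i\pi_{ij}\le\hat\nu_j\ \ \forall j\ge1 .
\]
This problem is feasible. We have $|x_+|_1=\max_{p\in[0,1]^n}\langle p,x\rangle$.
So by linear programming duality, the optimal value is the maximum of
\[
\sum_i\nu_i\min_{0\le j\le N}\{\langle p_j,x_i\rangle+t_j\}
-\sum_{j=1}^N\hat\nu_j\big(\langle p_j,y_j\rangle+t_j\big)
\]
over $p_j\in[0,1]^n$ and $t_j\ge0$ with $t_0=0$. The function
$\varphi=\min_j\{\langle p_j,\cdot\rangle+t_j\}$ lies in $\Phi$. Hence this
expression is at most $\E\varphi(g)-\int\varphi\,d\hat\nu\le\eta$.

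Take an optimal $\pi$. Since $P$ is atomless, there is a partition
$\cG=\{E_0,\dots,E_N\}$ with $P(E_j\cap\{g=x_i\})=\pi_{ij}$. Put
$b_j=\E[g1_{E_j}]$, and let $\varphi\in\Phi$ be arbitrary. The map
$s\mapsto s\varphi(b_j/s)$ is nondecreasing for $s>0$, because $\varphi$ is
concave and $\varphi(0)=0$. For $j\ge1$ with $P(E_j)>0$, we get from
(\ref{eq:Phi}) that
\[
\E[\varphi(\hat g)1_{E_j}]\le\hat\nu_j\varphi(b_j/\hat\nu_j)
\le\hat\nu_j\varphi(y_j)+|(b_j-\hat\nu_jy_j)_+|_1 .
\]
The outer inequality also holds when $P(E_j)=0$, since $\varphi(y_j)\ge0$.
Moreover $\E[\varphi(\hat g)1_{E_0}]\le|b_0|_1$. Summing over $j$ gives
\begin{equation}\label{eq:gap}
\E\varphi(\hat g)\le\int\varphi\,d\hat\nu+\eta\le\E\varphi(g)+2\eta .
\end{equation}

Finally, let $X\in\cU$. By Kantorovich duality \cite{Villani}, there is a
continuous function $\chi$ on $[0,1]^n$ such that
\[
\kappa_{\hat g}(X)=\E\varphi(\hat g)+\E\chi(X),\qquad\text{where }
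\varphi(y)=\min_{x\in[0,1]^n}\{\langle x,y\rangle-\chi(x)\}.
\]
After adding a constant to $\chi$, we have $\varphi\in\Phi$. Since
$\varphi(y)+\chi(x)\le\langle x,y\rangle$, also
$\E\varphi(g)+\E\chi(X)\le\kappa_g(X)$. Now (\ref{eq:gap}) completes the proof.
\end{proof}

\subsection{The committee theorem}

\begin{thm}\label{thm:committee}
For $0<\eps\le1$, we have $h_n(\eps)\le C_n\eps^{-(n+1)/2}$.
\end{thm}

\begin{proof}
Let $\cK$ be attainable, and suppose that no $X\in\cK$ has $X+\eps\one$ in all
sets of a given family. We must find a small subfamily with no common point in
$\cK$. We may assume that all the sets are nonempty.

The set $\cK$ is bounded, closed and convex in $L^2$, so it is weakly compact.
By Proposition \ref{prop:basic}(ii), it is covered by the weakly open sets
$\{X:\E\langle g,X\rangle<a-\eps\}$, where $(g,a)$ ranges over the tests of sets
in the family. Take a finite subcover, given by tests $(g_i,a_i)$ of sets
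$\cA_i$ for $i\in[M]$. The convex set
\[
\big\{(\E\langle g_i,X\rangle-a_i+\eps)_{i\in[M]}:X\in\cK\big\}
\]
is disjoint from $\R^M_+$. By separation, there is a probability vector
$\lambda$ such that the price $g=\sum_i\lambda_ig_i$ and the number
$a=\sum_i\lambda_ia_i$ satisfy
\begin{equation}\label{eq:certificate}
\E\langle g,X\rangle\le a-\eps\qquad\forall X\in\cK .
\end{equation}

Apply Proposition \ref{prop:partition} to $g$, with $N\le C_n\eps^{-1/\beta}$
chosen so that the error is at most $\eps/2$. The pairs $(\E[g_i\mid\cG],a_i)$
lie in a vector space of dimension at most $n(N+1)+1$. By Carath\'eodory's
theorem, there is a probability vector $\lambda'$ on a set $J$ of at most
$n(N+1)+2$ indices with
\[
\sum_{i\in J}\lambda_i'\,\E[g_i\mid\cG]=\hat g,\qquad
\sum_{i\in J}\lambda_i'a_i=a .
\]

Suppose that $X\in\cK$ lies in $\cA_i$ for all $i\in J$. Choose $X'\sim X$ with
$\E\langle\hat g,X'\rangle=\kappa_{\hat g}(X)$. By law invariance and
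Proposition \ref{prop:basic}(i), $\E[X'\mid\cG]\in\cA_i$. Therefore
\[
\E\langle\E[g_i\mid\cG],X'\rangle=\E\langle g_i,\E[X'\mid\cG]\rangle\ge a_i
\qquad\forall i\in J .
\]
Averaging with the weights $\lambda'$ and using (\ref{eq:certificate}), we
obtain
\[
a\le\kappa_{\hat g}(X)\le\kappa_g(X)+\eps/2\le a-\eps/2 .
\]
This is a contradiction, so the sets $\cA_i$, $i\in J$, have no common point in
$\cK$.
\end{proof}

\begin{cor}\label{cor:value}
Suppose Assumption \ref{assu:convex} holds. Let $\cR$ be a group, and let $v_k$
be the infimum of $v(\mathcal{C})$ over nonempty $\mathcal{C}\subset\cR$ with
$|\mathcal{C}|\le k$. For $\eps=C_nk^{-2/(n+1)}$,
\[
v(\cR)\le v_k\le\max_{z\in\cZ}\psi(G(z)+\eps\one;\cR,Y).
\]
If every $\rho\in\cR$ is $L$-Lipschitz, then $v_k\le v(\cR)+C_nLk^{-2/(n+1)}$.
\end{cor}

\begin{proof}
The first inequality is clear. By monotonicity, $h_n(\eps)=1$ for $\eps\ge1$. So
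by Theorem \ref{thm:committee} we may choose $C_n$ such that $h_n(\eps)\le k$
for all $k$. For $t<v_k$, any $k$ of the sets $\{\rho\ge\rho(Y)+t\}$ have a
common point in the set (\ref{eq:K}). Hence some $G(z)+\eps\one$ lies in all of
them. This proves the second inequality, and the Lipschitz bound follows from
it.
\end{proof}

\begin{rem}
For a finite group, let each committee of at most $h_n(\eps)$ members propose
any decision that all its members accept. Apply the theorem with $\cZ$ replaced
by the convex hull of the proposals. It shows that some weighted average of the
proposals, with $\eps\one$ added to its outcome, is accepted by everyone.
\end{rem}

\section{Optimization with sampled members}\label{sec:sample}

The committee in Theorem \ref{thm:committee} is chosen with knowledge of the
whole group. We now suppose that only a random sample of members is available.

\subsection{Finite approximation of prospects}

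We first show that, for a fixed list of prices, every prospect in $\cU$ is close
on average to a better prospect from a small set.

\begin{lem}\label{lem:net}
Let $g_1,\dots,g_M$ be prices, write $\kappa_i=\kappa_{g_i}$, and let
$0<\eta\le1$. There is a finite set $\cN\subset\cU$ with
\[
\log|\cN|\le C_n\eta^{-(n+1)/2}\log(2M/\eta)
\]
and the following property. For every $X\in\cU$ and every nonempty
$I\subset[M]$, some $\hat X\in\cN$ satisfies
\[
\kappa_i(\hat X)\ge\kappa_i(X)\quad\forall i\in[M],\qquad
\sum_{i\in I}\big(\kappa_i(\hat X)-\kappa_i(X)\big)\le\eta|I| .
\]
\end{lem}

\begin{proof}
Put $s=\eta/4$. On an auxiliary atomless space, realize $X$ together with
$g_i'\sim g_i$ such that $\E\langle g_i',X\rangle=\kappa_i(X)$ for all $i\in I$.
For this, take the optimal couplings conditionally independent given $X$. Let
$g=|I|^{-1}\sum_{i\in I}g_i'$. Let $\theta=g/|g|_2$, and let $\theta$ be a fixed
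unit vector where $g=0$. We modify $X$ in three steps.

\textit{Conditioning.} Let $o$ be a point of the lattice
$\sqrt{s/n}\,\mathbb{Z}^n$ nearest to $X-\theta$, with ties broken by a fixed
rule. Let $r=|X-o|_2$. Then $|X-o-\theta|_2\le\sqrt s$, and so
$|r-1|\le\sqrt s$. The point $o$ takes at most $C_ns^{-n/2}$ values, and
$\lfloor r/s\rfloor$ takes at most $2s^{-1/2}+2$ values. Thus the pair
$(o,\lfloor r/s\rfloor)$ generates a partition $\cG$ with at most
$K\triangleq\lceil C_ns^{-(n+1)/2}\rceil$ cells.

Let $X^{(1)}=\E[X\mid\cG]$. On each cell, $o$ is constant and $r$ varies by at
most $s$. Hence $|X^{(1)}-o|_2\le r+s$. Also
\[
2\langle\theta,X-o\rangle=r^2+1-|X-o-\theta|_2^2\ge2r-s .
\]
It follows that $\langle\theta,X^{(1)}-X\rangle\le2s$. Since $\E|g|_2\le1$, we
get $\E\langle g,X^{(1)}-X\rangle\le2s$.

\textit{Rounding the values.} Round each component of $X^{(1)}$ up to a multiple
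of $1/\lceil1/s\rceil$. The result $X^{(2)}$ takes a grid value $x_c\in[0,1]^n$
on each cell $c$, and
\begin{equation}\label{eq:three}
\E\langle g,X^{(2)}-X\rangle\le3s .
\end{equation}

\textit{Rounding the probabilities.} Let $\Gamma_i(p)$ be the integral over
$[0,p]$ of the decreasing rearrangement of $|g_i|_1$. The function
$\Gamma=\sum_{i\in[M]}\Gamma_i$ is continuous and nondecreasing, with
$\Gamma(0)=0$ and $\Gamma(1)=M$. For each multiple of $s/K$ in $[0,M]$, take the
smallest $p$ at which $\Gamma$ has this value. These points form a set
$\mathcal{P}$ with $|\mathcal{P}|\le MK/s+1$, which does not depend on $X$ or
$I$.

Round the probability $p_c$ of cell $c$ down to the nearest
$\hat p_c\in\mathcal{P}$. Then $\Gamma(p_c)-\Gamma(\hat p_c)\le s/K$. Let
$\hat X$ have the law that puts mass $\hat p_c$ at $x_c$ for each $c$, and the
remaining mass at $\one$.

Fix $i\in I$. In each cell $c$, raise $X^{(2)}$ to $\one$ on a part of
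probability $p_c-\hat p_c$ where $|g_i'|_1$ is smallest. This produces a copy of
$\hat X$. The decreasing rearrangement of $|g_i'|_11_c$ is at most that of
$|g_i|_1$. So the integral of $|g_i'|_1$ over the raised part is at most
$\Gamma_i(p_c)-\Gamma_i(\hat p_c)\le s/K$. Summing over the cells gives
\[
\kappa_i(\hat X)\le\E\langle g_i',X^{(2)}\rangle+s .
\]
Averaging over $i\in I$ and using (\ref{eq:three}) proves the second inequality
of the lemma. The first follows by applying Proposition \ref{prop:basic}(iv) at
each step.

There are at most $\big((\lceil1/s\rceil+1)^n|\mathcal{P}|\big)^K$ possible laws
of $\hat X$. Let $\cN$ contain one prospect with each of these laws.
\end{proof}

\subsection{A leave-one-out bound}

For a sufficiently large constant $C_n$, put
\[
H_n(\eps)\triangleq
\begin{cases}
C_n\,\eps^{-(n+1)/2}\log(2/\eps), & n\ge2,\\
C_1\,\eps^{-1}\log^2(2/\eps), & n=1 .
\end{cases}
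\]

\begin{prop}\label{prop:loo}
Let $0<\eps\le1$, and let $\cA_1,\dots,\cA_{k+1}$ be acceptance sets. For each
$T\subset[k+1]$, let $X_T\in\cU$ lie in $\cA_i$ for all $i\in T$. Call an index
$i$ \emph{bad} if $\cA_i$ has a test $(g,a)$ with
\[
2^{-k}\sum_{T\not\ni i}\kappa_g(X_T)<a-\eps .
\]
Then at most $H_n(\eps)$ indices are bad.
\end{prop}

\begin{proof}
Relabel so that the bad indices form $[M]$, and assume $M\ge1$. For each of
them, fix a test $(g_i,a_i)$ as in the statement, and write
$\kappa_i=\kappa_{g_i}$. Let $T$ be a uniformly random subset of $[k+1]$. Since
$i\notin T$ with probability $1/2$,
\begin{equation}\label{eq:bad}
\E_T\big(a_i-\kappa_i(X_T)\big)_+>\eps/2\qquad\forall i\in[M].
\end{equation}
Also $a_i\le\kappa_i(X_{\{i\}})\le1$, so $a_i-\kappa_i(X_T)\le1$.

Fix $t\in(0,1]$, and let $I_t=\{i\in[M]:\kappa_i(X_T)<a_i-t\}$. Take $\cN$ from
Lemma \ref{lem:net} with $\eta=t/2$. This set does not depend on $T$. For
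$\hat X\in\cN$, put $V(\hat X)=\{i\in[M]:\kappa_i(\hat X)<a_i\}$.

If $I_t$ is nonempty, apply the lemma to $X_T$ and $I_t$. For at least half of
the indices $i\in I_t$, the resulting $\hat X$ satisfies
$\kappa_i(\hat X)-\kappa_i(X_T)\le t$. Hence $|V(\hat X)|\ge|I_t|/2$. For
$i\in T\cap[M]$, we have $\kappa_i(\hat X)\ge\kappa_i(X_T)\ge a_i$. Hence
$V(\hat X)$ is disjoint from $T$.

A fixed set $V$ is disjoint from $T$ with probability $2^{-|V|}$. A union bound
gives $\Pr(|I_t|\ge2w)\le|\cN|2^{-w}$ for all $w>0$. Therefore
\[
\E_T|I_t|\le2\log_2|\cN|+4\le C_nt^{-(n+1)/2}\log(2M/t).
\]
Together with (\ref{eq:bad}), this yields
\[
\frac{M\eps}{2}<\int_0^1\E_T|I_t|\,dt
\le\frac{M\eps}{4}+C_n\log(2M/\eps)\int_{\eps/4}^1t^{-(n+1)/2}\,dt .
\]
For $n\ge2$ we get $M\le C_n\eps^{-(n+1)/2}\log(2M/\eps)$. For $n=1$ we get
$M\le C_1\eps^{-1}\log(2/\eps)\log(2M/\eps)$. In both cases it follows that
$M\le H_n(\eps)$.
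\end{proof}

\subsection{The averaged maximin rule}

For each nonempty finite $\mathcal{C}\subset\cR_{law}$, fix any optimal decision
$z(\mathcal{C})$ of Problem (\ref{eq:PRO}) for the group $\mathcal{C}$. Fix also
any $z(\emptyset)\in\cZ$. Given a sample $\rho_1,\dots,\rho_k$, write
$z_T=z(\{\rho_i:i\in T\})$ and define
\[
\bar z\triangleq2^{-k}\sum_{T\subset[k]}z_T,\qquad
\hat z\triangleq\frac1B\sum_{b=1}^Bz_{T_b}.
\]
Here $T_1,\dots,T_B$ are uniformly random subsets of $[k]$, independent of each
other and of the members drawn. Computing $\hat z$ requires solving $B$ maximin
problems, each with at most $k$ members.

\begin{thm}\label{thm:sample}
Suppose Assumption \ref{assu:convex} holds, and let $\eps,\delta\in(0,1]$. Let
$\cR$ be a finite or countable group, and let $\rho_1,\dots,\rho_k,\rho$ be
independent draws from any distribution on $\cR$.
\begin{itemize}
\item[(i)] We have
\[
\Pr\big\{\rho(G(\bar z)+\eps\one)-\rho(Y)<v(\cR)\big\}\le\frac{H_n(\eps)}{k+1}.
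\]
\item[(ii)] If $B\ge C_n\eps^{-2n-2}\log\frac{2}{\eps\delta}$, then
\[
\Pr\big\{\rho(G(\hat z)+2\eps\one)-\rho(Y)<v(\cR)\big\}
\le\frac{H_n(\eps)}{k+1}+\delta .
\]
\end{itemize}
\end{thm}

\begin{proof}
Part (i). We may assume $v(\cR)>-\infty$. Put $\rho_{k+1}=\rho$ and
$\cA_i=\{\rho_i\ge\rho_i(Y)+v(\cR)\}$. For $T\subset[k+1]$, let $X_T=G(z_T)$. A
subgroup has maximin value at least $v(\cR)$, so $X_T\in\cA_i$ for $i\in T$.
Thus Proposition \ref{prop:loo} applies. The draws are exchangeable, so the
index $k+1$ is bad with probability at most $H_n(\eps)/(k+1)$.

Suppose it is not bad. By concavity of $G$, every test $(g,a)$ of $\cA_{k+1}$
satisfies
\begin{equation}\label{eq:good}
\E\langle g,G(\bar z)\rangle\ge2^{-k}\sum_{T\subset[k]}\kappa_g(X_T)\ge a-\eps .
\end{equation}
Proposition \ref{prop:basic}(ii) now gives $G(\bar z)+\eps\one\in\cA_{k+1}$.

Part (ii). Condition on the members drawn. We show that, with probability at
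least $1-\delta$,
\begin{equation}\label{eq:uniform}
\frac1B\sum_{b=1}^B\kappa_g(X_{T_b})\ge2^{-k}\sum_{T\subset[k]}\kappa_g(X_T)-\eps
\qquad\text{for all prices }g .
\end{equation}
The argument in (\ref{eq:good}) then applies to $\hat z$ with $2\eps$ in place
of $\eps$.

We use a standard consequence of symmetrization and the bounded differences
inequality \cite{BLM}. Suppose that a class of $[0,1]$-valued functions,
restricted to any $B$ points, has an $\eta'$-net in $[0,1]^B$ of size
$e^\Lambda$ for the norm $|\cdot|_1/B$. Then, with probability at least
$1-\delta$, no mean over $B$ independent draws falls below its expectation by
more than
\begin{equation}\label{eq:deviation}
2\eta'+2\sqrt{2\Lambda/B}+\sqrt{\log(1/\delta)/(2B)} .
\end{equation}

Let $\eta=1/\lceil12/\eps\rceil$ and $N=(1+1/\eta)^n$. Fix
$W_1,\dots,W_B\in\cU$. Rounding them to the grid of mesh $\eta$, which has $N$
points, changes each $\kappa_g(W_b)$ by at most $\eta$. We now work with the
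rounded prospects.

Given $g$, choose $W_b'\sim W_b$ with $\E\langle g,W_b'\rangle=\kappa_g(W_b)$,
and let $W$ be the average of the $W_b'$. Let $\cG$ record the grid cube that
contains $W$, and let $\hat g=\E[g\mid\cG]$. Then
$\kappa_{\hat g}(W_b)\ge\kappa_g(W_b)$ for all $b$, and
\[
\frac1B\sum_b\kappa_{\hat g}(W_b)\le\E\langle\hat g,W\rangle
=\E\langle g,\E[W\mid\cG]\rangle\le\frac1B\sum_b\kappa_g(W_b)+\eta .
\]
So, at a further cost $\eta$, we need only consider prices with at most $N$
values. The law of such a price is described by $d=(n+1)N$ real parameters.

The number $\kappa_{\hat g}(W_b)$ is the value of an $N\times N$ transportation
problem. It is the least cost among those spanning trees of the complete
bipartite graph whose flows are nonnegative. There are at most $N^{2N}$ trees.
For each tree, the $2N-1$ flows are affine in the parameters and the cost is
quadratic. The signs of the flows, and of the costs minus $j\eta$ for
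$0\le j\le1/\eta$, determine all $\kappa_{\hat g}(W_b)$ to within $\eta$.

This is a list of $q\le BN^{2N}(2N+1/\eta)$ polynomials. By Warren's theorem
(see \cite{GJ}), $q$ polynomials of degree at most two in $d$ variables have at
most $(16eq)^d$ sign patterns, zeros included. We obtain a net with
$\eta'=3\eta$ and $\Lambda\le C_nN(N\log N+\log B)$. For the stated $B$, the
quantity (\ref{eq:deviation}) is at most $\eps$. This proves (\ref{eq:uniform}).
\end{proof}

\section{Lower bounds}\label{sec:lower}

The examples below have finitely many scenarios, an affine map $G$ and a
polytope $\cZ$. In the next theorem each member imposes at most one CVaR
requirement, of the kind in Example \ref{exa:basic}(ii).

\begin{thm}\label{thm:lower}
There is $\eps_n>0$ such that the following assertions hold for
$0<\eps\le\eps_n$.
\begin{itemize}
\item[(i)] $h_n(\eps)\ge c_n\eps^{-(n+1)/2}$. Moreover, there is an instance of
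Problem (\ref{eq:PRO}) with $1$-Lipschitz choice functions in which
$v_k\ge v(\cR)+\eps$ for all $1\le k\le c_n\eps^{-(n+1)/2}$.
\item[(ii)] Let $0<\delta\le1/4$ and $k\le c_n\eps^{-(n+1)/2}/\delta$. There are
$\cZ$, $G$ and $Y$ with the following property. For every possibly randomized
rule that maps a sample of $k$ members to a decision $z$, there is a
distribution on a finite group $\cR$ with
\[
\Pr\big\{\rho(G(z)+\eps\one)-\rho(Y)<v(\cR)\big\}>\delta .
\]
\end{itemize}
\end{thm}

\begin{proof}
Take $\eps_n\le1/8$ small enough, and put $\Delta=4\sqrt n\,\eps$. Choose a
maximal set of unit vectors $\theta\ge0$ with pairwise distances at least
$\sqrt{8\Delta}$. It has at least $c_n\eps^{-(n-1)/2}$ elements. Choose radii
$r\in[1/4,1/2]$ spaced $\Delta$ apart. List the pairs $(r,\theta)$ in order of
nondecreasing $r$, and keep the first $2N$, where $N\ge c_n\eps^{-(n+1)/2}$.
Define
\[
p_i=\tfrac12\one-r_i\theta_i\in[0,\tfrac12]^n,\qquad
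w_i=\theta_i/|\theta_i|_1,\qquad b_i=\langle w_i,p_i\rangle .
\]
Let $j<i$. Then either $r_j\le r_i-\Delta$, or $r_j=r_i$ and
$\langle\theta_i,\theta_j\rangle\le1-4\Delta$. In both cases
$r_i-r_j\langle\theta_i,\theta_j\rangle\ge\Delta$. Therefore
\begin{equation}\label{eq:ladder}
\langle w_i,p_j\rangle\ge b_i+4\eps\qquad\text{for }j<i .
\end{equation}

Let $E_1,\dots,E_{2N}$ be a partition with probabilities $\alpha_i$ proportional
to $(\eps/4)^i$. Then $\sum_{j>i}\alpha_j\le\eps\alpha_i/2$. For
$z\in[0,1]^{2N}$, put $G(z)=p_i+4\eps z_i\one$ on $E_i$. Let $Y=\one$ and
\[
\rho_i(X)=\min\big\{0,\ \TM_{\alpha_i}(\langle w_i,X\rangle)-b_i-\tfrac72\eps\big\}.
\]
These functions are in $\cR_{law}$, are $1$-Lipschitz, and vanish at $Y$.

If $z_i=1$, then (\ref{eq:ladder}) gives $\langle w_i,G(z)\rangle\ge b_i+4\eps$
on $E_1\cup\dots\cup E_i$. The tail mean is then at least
$(1-\eps/2)(b_i+4\eps)\ge b_i+\frac72\eps$. For any $z$, conditioning on $E_i$
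shows that the tail mean is at most $b_i+4\eps z_i$. Hence
\begin{equation}\label{eq:switch}
z_i=1\ \Longrightarrow\ \rho_i(G(z))=0,\qquad
z_i\le\tfrac12\ \Longrightarrow\ \rho_i(G(z))\le-\tfrac32\eps
\ \text{ and }\ \rho_i(G(z)+\eps\one)<0 .
\end{equation}

Part (i). Let $\cZ=\{z\in[0,1]^{2N}:\sum_iz_i\le N\}$ and
$\cR=\{\rho_1,\dots,\rho_{2N}\}$, with acceptance sets $\{\rho_i\ge0\}$. By
(\ref{eq:switch}), any $N$ members can agree, so $v_k=0$ for $k\le N$. Every
decision has some $z_i\le1/2$. Hence $h_n(\eps)>N$ and $v(\cR)\le-3\eps/2$.

Part (ii). Let $\cZ=\{z\in[0,1]^{2N}:z_{2j-1}+z_{2j}\le1\ \forall j\in[N]\}$.
Select one index from each pair $\{2j-1,2j\}$, independently and uniformly. Give
each selected $\rho_i$ probability $4\delta/N$, and give the zero function
probability $1-4\delta$. The resulting group has $v(\cR)=0$.

If $k\le N/(16\delta)$, each pair is absent from the sample with probability at
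least $3/4$. The decision $z$ has $z_i\le1/2$ for at least one index of the
pair. Given that the pair is absent, its selected index is uniform and
independent of $z$. So, averaged over the selection, the failure probability is
at least $N\cdot\frac{4\delta}{N}\cdot\frac34\cdot\frac12>\delta$. Some
selection attains at least this average.
\end{proof}

The proof of part (ii) also applies to the members of Example \ref{exa:nolaw},
with $\rho_i(X)=\min\{0,\E[X\mid E_i]-1\}$, any $\eps<1/2$ and arbitrary $N$. So
law invariance cannot be dropped from Theorem \ref{thm:sample}.

Nor can the average be replaced by an arbitrary optimal decision of the full
sample. The next example is modeled on the failure of empirical minimization in
\cite{SSSS}.

\begin{example}\label{exa:single}
Let $n=1$ and $Q\ge2$, and let $U$ be uniform on $[0,1]$. For $j\in[2Q]$, put
$\alpha_j=10^{\,j-2Q-1}$ and $j^*=2Q+1-j$. For $j\in[Q]$, define
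\[
X_j=\tfrac12\big(1_{\{U>\alpha_j\}}+1_{\{U>\alpha_{j^*}\}}\big),\qquad
\sigma_j=\tfrac12\big(\TM_{\alpha_j}+\TM_{\alpha_{j^*}}\big).
\]
Then $\sigma_j(X_j)\le1/4$. For $l<j$, both tail means of $X_l$ are at least
$0.45$. For $l>j$, the second is at least $0.9$. So $\sigma_j(X_l)\ge0.45$ for
all $l\ne j$.

Let $\cZ$ be the probability simplex, $G(z)=\sum_jz_jX_j$ and $Y=1$. A member is
$\rho_S=\min\{0.45,\min_{j\in S}\sigma_j\}$, where $S$ is a uniformly random
subset of $[Q-1]$. The prospect $X_Q$ shows that $v(\cR)=0$.

Sample $k$ members. With probability $1-(1-2^{-k})^{Q-1}$, some $j<Q$ lies in
none of their sets. For fixed $k$, this probability tends to one as
$Q\to\infty$. The prospect $X_j$ is then optimal for the sample. Yet for
$\eps<1/5$, half of the population has $\rho_S(X_j+\eps)-\rho_S(Y)<0$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

For law invariant quasi-concave preferences over a fixed number $n$ of bounded
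attributes, the number of members that matter in a convex robust decision is
governed by the tolerance $\eps$ alone. The committee number has exact order
$\eps^{-(n+1)/2}$. The same quantity, divided by $\delta$, is the optimal sample
size up to logarithmic factors. Both results hold on general atomless
probability spaces, and the sampling rule needs only a solver for the maximin
problem of a finite group.

Three questions remain. The upper and lower bounds on the sample size differ by
a factor $\log(1/\eps)$, or by its square when $n=1$. We have not determined how
the constants grow with $n$. Finally, the lower bounds use very small tail
levels, and we do not know the exact orders when these levels are bounded below.

\begin{thebibliography}{99}

\bibitem{ABMT} K. Adiprasito, I. B\'ar\'any, N. H. Mustafa and T. Terpai.
Theorems of Carath\'eodory, Helly, and Tverberg without dimension.
\emph{Discrete \& Computational Geometry} 64, 2020.

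\bibitem{AD} B. Armbruster and E. Delage. Decision making under uncertainty when
preference information is incomplete. \emph{Management Science} 61, 2015.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration
Inequalities}. Oxford University Press, 2013.

\bibitem{Breiman} L. Breiman. Bagging predictors. \emph{Machine Learning} 24,
1996.

\bibitem{BI} E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets
by polyhedra. \emph{Siberian Mathematical Journal} 16, 1975.

\bibitem{BDS} D. B. Brown, E. De Giorgi and M. Sim. Aspirational preferences and
their representation by risk measures. \emph{Management Science} 58, 2012.

\bibitem{CC} G. Calafiore and M. C. Campi. Uncertain convex programs: randomized
solutions and confidence levels. \emph{Mathematical Programming} 102, 2005.

\bibitem{DL} E. Delage and J. Y. Li. Minimizing risk exposure when the choice of
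a risk measure is ambiguous. \emph{Management Science} 64, 2018.

\bibitem{Dudley} R. M. Dudley. Metric entropy of some classes of sets with
differentiable boundaries. \emph{Journal of Approximation Theory} 10, 1974.

\bibitem{ES} I. Ekeland and W. Schachermayer. Law invariant risk measures on
$L^\infty(\R^d)$. \emph{Statistics \& Risk Modeling} 28, 2011.

\bibitem{ElS} R. Eldan and M. Singh. Efficient algorithms for discrepancy
minimization in convex sets. \emph{Random Structures \& Algorithms} 53, 2018.

\bibitem{GJ} P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik--Chervonenkis
dimension of concept classes parameterized by real numbers. \emph{Machine
Learning} 18, 1995.

\bibitem{HHX} W. B. Haskell, W. Huang and H. Xu. Preference elicitation and
robust optimization with multi-attribute quasi-concave choice functions.
arXiv:1805.06632, 2018.

\bibitem{Haussler} D. Haussler. Sphere packing numbers for subsets of the
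Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{Journal of
Combinatorial Theory, Series A} 69, 1995.

\bibitem{HHM} J. Hu, T. Homem-de-Mello and S. Mehrotra. Risk-adjusted budget
allocation models with application in homeland security. \emph{IIE Transactions}
43, 2011.

\bibitem{JST} E. Jouini, W. Schachermayer and N. Touzi. Law invariant risk
measures have the Fatou property. \emph{Advances in Mathematical Economics} 9,
2006.

\bibitem{NR} N. Noyan and G. Rudolf. Optimization with multivariate conditional
value-at-risk constraints. \emph{Operations Research} 61, 2013.

\bibitem{RS} C. A. Rogers and G. C. Shephard. The difference body of a convex
body. \emph{Archiv der Mathematik} 8, 1957.

\bibitem{Ruschendorf} L. R\"uschendorf. Law invariant convex risk measures for
portfolio vectors. \emph{Statistics \& Decisions} 24, 2006.

\bibitem{SFM} G. Schildbach, L. Fagiano and M. Morari. Randomized solutions to
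convex programs with multiple chance constraints. \emph{SIAM Journal on
Optimization} 23, 2013.

\bibitem{SSSS} S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan.
Learnability, stability and uniform convergence. \emph{Journal of Machine
Learning Research} 11, 2010.

\bibitem{SBW} J. A. Soloff, R. F. Barber and R. Willett. Bagging provides
assumption-free stability. \emph{Journal of Machine Learning Research} 25, 2024.

\bibitem{Strassen} V. Strassen. The existence of probability measures with given
marginals. \emph{Annals of Mathematical Statistics} 36, 1965.

\bibitem{Villani} C. Villani. \emph{Optimal Transport: Old and New}. Springer,
2009.

\bibitem{WLX} J. Wei, J. Liu and H. Xu. Coordinate-wise polyhedral method for
eliciting multivariate linear utility and univariate nonlinear utility
functions. arXiv:2606.13418, 2026.

\bibitem{WHHX} J. Wu, W. B. Haskell, W. Huang and H. Xu. Preference robust
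optimization with quasi-concave choice functions for multi-attribute prospects.
arXiv:2008.13309, version of April 2022.

\bibitem{ZGSX} S. Zhang, S. Guo, M. Sim and H. Xu. Adaptive utility elicitation
for robust decision making. arXiv:2503.23269, 2025.

\end{thebibliography}

\appendix

\section{Basic results}

Since $P$ is atomless, every event $E$ of positive probability carries a uniform
random variable under $P(\cdot\mid E)$. It therefore carries a random vector
with any prescribed law.

\begin{proof}[Proof of Proposition \ref{prop:basic}]
Part (i). Suppose first that $X$ has finitely many values. On each cell $E$ of
positive probability, take a uniform variable $U$ and a step function $\phi_E$
on $[0,1)$ such that $\phi_E(U)$ has the conditional law of $X$ given $E$. For
$j\in[N]$, let $X^j=\phi_E\big((U+j/N)\bmod1\big)$ on $E$. Then $X^j\sim X$, so
the average of the $X^j$ lies in $\cA$. As $N\to\infty$, these Riemann sums
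converge uniformly to $\E[X\mid\cG]$. Since $\cA$ is closed, the claim holds.

A general $X\in\cA$ is a uniform limit of larger prospects with finitely many
values. These lie in $\cA$ by monotonicity, and the claim passes to the limit.

Part (ii). Since $\cA$ is closed, there is a partition $\cG'$ for which
$\E[X\mid\cG']$ is so close to $X$ that $\E[X\mid\cG']+\eps\one\notin\cA$. The
$\cG'$-measurable elements of $\cA$ form a closed convex set in a
finite-dimensional space, and this set is nonempty by part (i). Strict
separation gives a $\cG'$-measurable $g\ne0$ and a number $a$ such that
\[
\E\langle g,X+\eps\one\rangle<a\le\E\langle g,X'\rangle
\]
for all $\cG'$-measurable $X'\in\cA$. By part (i), this holds for all
$X'\in\cA$. Monotonicity forces $g\ge0$. Dividing by $\E|g|_1$ gives the
required test.

Part (iii). The set of couplings is weakly compact, so an optimal coupling
exists. On each level set of $g$, realize the conditional law of $X'$ that this
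coupling prescribes. The second statement follows because $X'\in\cA$ whenever
$X\in\cA$.

Part (iv). Let $\tilde X$ be a larger prospect or $\E[X\mid\cG]$. In both cases
$\E[X\mid\tilde X]\le\tilde X$. Take an optimal coupling of $g$ and $\tilde X$.
Attach $X$ with its conditional law given $\tilde X$, conditionally
independently of $g$. Since $g\ge0$, in this coupling
\[
\kappa_g(X)\le\E\langle g,X\rangle=\E\langle g,\E[X\mid\tilde X]\rangle
\le\kappa_g(\tilde X).
\]
For $\tilde g=\E[g\mid\cG]$ we have $\E[g\mid\tilde g]=\tilde g$, and the same
construction applies with the roles of $g$ and $X$ exchanged.
\end{proof}

\end{document}
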